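# SplitB: Balancing Stale Gradients Gives Optimal Data Partitions for One-Shot Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot averaging divides $N$ examples among $M$ machines, minimizes the loss on each machine, and averages the solutions. With the usual random partition, it matches centralized training only up to $M\approx\sqrt N$ on smooth, strongly convex problems. On nonsmooth problems it can be no better than a single machine. We determine, up to logarithms, how much of this loss a better partition can remove. Let $n=N/M$ and let $d$ be the dimension. When $M\ge d$, the best partition lowers the price of averaging from $n^{-1/2}$ to $\tilde\Theta(\sqrt d/n)$ for Lipschitz convex losses, and from $n^{-1}$ to $\tilde\Theta(d/n^2)$ under strong convexity. For smooth problems in fixed dimension, the price falls from $n^{-2}$ to $\tilde\Theta(n^{-4})$, which moves the barrier from $N^{1/2}$ to $N^{3/4}$ machines. The lower bounds hold for every partition rule. The upper bounds come from SplitB, a decentralized algorithm that balances the stale subgradients of local solutions and halves a duality gap in each epoch.

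## 1 Introduction

A standard task in learning is to minimize
$$F(\theta)=\mathbb E_z f(\theta;z)+r(\theta),\qquad r(\theta)=\tfrac\mu2\|\theta\|^2,\quad \mu\ge0,$$
over a set $\Theta\subset\mathbb R^d$, given examples $z_1,\dots,z_N$. Write $f_i=f(\cdot\,;z_i)$ and $F_S=|S|^{-1}\sum_{i\in S}f_i+r$. Centralized empirical risk minimization (ERM) returns a minimizer $\hat\theta$ of $\hat F=F_{[N]}$. Its simplest distributed substitute, *one-shot averaging*, partitions the data into shards $S_1,\dots,S_M$ of size $n$ and returns
$$\bar\theta=\frac1M\sum_{v=1}^M\theta_v,\qquad \theta_v\in\arg\min_{\Theta}F_{S_v}.\tag{1}$$

Averaging reduces variance, but it leaves the bias of the local solutions intact. For smooth, strongly convex problems the mean squared error is $O(1/N+1/n^2)$ (Zhang et al., 2013), so the method is limited to about $\sqrt N$ machines. For poorly conditioned problems it may bring no gain at all (Shamir et al., 2014). These results assume randomly drawn shards. To our knowledge, it was not known whether the barrier belongs to averaging or to that assumption:

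<p align="center"><i>How many machines can one-shot averaging use if we choose which examples each machine holds?</i></p>

A parallel question has been answered for the *order* of the examples. The GraB algorithm of Lu, Guo and De Sa (2022) assigns balancing signs to gradients left over from the previous epoch and rearranges the data by those signs. Each epoch moves the ordering error halfway to a small floor, and the resulting order beats a random one.

In this paper, we carry that idea from orders to partitions. GraB needs smoothness, because it treats a stale gradient as an estimate of the current one. We instead use a stale subgradient as a *lower bound* on the loss, which remains valid everywhere. Our contributions are:

- We prove lower bounds on the risk of (1) that hold for every partition rule (Section 3).
- We give SplitB, in which each machine only solves its own problem and trades balanced halves of its shard with a neighbor (Sections 4 and 5).
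- We prove that SplitB meets the lower bounds up to logarithms. The usable number of machines rises from $\tilde O(1)$ to $\tilde\Theta(\sqrt{N/d})$ for nonsmooth losses, and from $N^{1/2}$ to $\tilde\Theta(N^{3/4})$ for smooth ones (Section 5).

These results concern where the data should be placed. Finding the placement takes $O(\log^2N)$ exchanges of examples, so SplitB as a whole is not a one-round protocol.

## 2 Related Work

One-shot averaging was analyzed by McDonald et al. (2009), Zhang et al. (2013), Rosenblatt and Nadler (2016), and Dobriban and Sheng (2021). The known remedies for its bias change the estimator. They include subsampling corrections, which reach $N^{2/3}$ machines (Zhang et al., 2013), additional Newton-type rounds (Shamir et al., 2014; Jordan et al., 2019), and weights fitted on server data (Tepavčević et al., 2026). Dick et al. (2017) do choose the partition, but they cluster similar examples and train a separate model for each cluster. Hanneke et al. (2025) select a single subset on which to run ERM.

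Our closest predecessor is GraB, whose halving step comes from Harvey and Samadi (2014). Balancing differences of pairs is taken from kernel thinning (Dwivedi and Mackey, 2021), and Cooper et al. (2023) used it to order examples across workers. Appending standard basis vectors to keep the signs random is due to Harshaw et al. (2024). Centralized ERM on Lipschitz convex losses has worst-case risk $\tilde\Theta(N^{-1/2}+d/N)$ (Feldman, 2016; Carmon et al., 2024). From Carmon et al. we borrow the decomposition of a loss into an affine part and a nonnegative remainder.

## 3 The Price of Averaging

Throughout, $M=2^J\ge2$, $n$ is even, and $d\le n$. Stars denote minimum values over $\Theta$, and $C$ denotes absolute constants.

**Assumption 1 (Convexity).** The set $\Theta$ is compact and convex, with diameter at most $R$. Each $f(\cdot\,;z)$ is convex on a neighborhood of $\Theta$, and its subgradients on $\Theta$ have norm at most $G$.

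**Assumption 2 (Smoothness).** We have $\mu>0$. On $\Theta$, each loss is twice differentiable, with $\nabla^2f\preceq LI$ and with a Hessian that is $\Gamma$-Lipschitz in operator norm.

**Remarks on the assumptions.** Assumption 2 is used only for the last row of Table 1. Local problems are solved exactly, and ties between minimizers may be broken arbitrarily.

| Losses | Random partition | Best partition | Machines, random | Machines, best |
|---|---|---|---|---|
| Lipschitz convex | $\Omega(n^{-1/2})$ | $\tilde\Theta(\sqrt d/n)$ | $\tilde O(1)$ | $\tilde\Theta(\sqrt{N/d})$ |
| Lipschitz, $\mu>0$ | $\Omega(1/(\mu n))$ | $\tilde\Theta(d/(\mu n^2))$ | $\tilde O(1)$ | $\tilde\Theta(\sqrt{N/d})$ |
| Smooth, fixed $d$ | $\Omega(n^{-2})$ | $\tilde\Theta(n^{-4})$ | $\tilde O(N^{1/2})$ | $\tilde\Theta(N^{3/4})$ |

*Table 1: Worst-case excess risk beyond the centralized term, and the number of machines that preserves the centralized rate. The best-partition errors in the first two rows are tight for $M\ge\sqrt d$ and $M\ge d$, respectively. The machine counts assume $N\ge d^3$.*

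**Random partitions.** The following baseline is in the spirit of Zhang et al. (2013) and Shamir et al. (2014).

**Statement 1.** *With a random partition, there are one-dimensional instances with $G,R\le2$ on which $\mathbb EF(\bar\theta)-F^*$ is $\Omega(n^{-1/2})$ for $\mu=0$, is $\Omega(1/(\mu n))$ for $\mu\ge n^{-1/2}$, and is $\Omega(n^{-2})$ under Assumption 2.*

**Arbitrary partitions.** Part of the error survives even if the partition rule knows both the sample and its distribution.

**Theorem 1.** *In each case below there is an instance with $G,R\le2$ and i.i.d. examples on which every partition rule satisfies the stated bound.*

1. *For $\mu=0$: $\ \mathbb EF(\bar\theta)-F^*\ge\sqrt d/(8n)$.*
2. *For $\mu\ge\sqrt d/(4n)$: $\ \mathbb EF(\bar\theta)-F^*\ge d/(64\mu n^2)$.*
3. *For a quadratic loss with $d=\mu=1$: $\ \mathbb EF(\bar\theta)-F^*\ge2^{-11}n^{-4}$.*

## 4 Exchanging Examples with Balancing

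**Background: vector balancing.** We use one result from discrepancy theory, the guarantee of the Gram–Schmidt walk.

**Theorem 2 (Bansal et al., 2018).** *There is a randomized polynomial-time algorithm* Balance *that, given Euclidean vectors $x_j$ of norm at most $1$, returns signs $\epsilon_j\in\{\pm1\}$ such that for every vector $y$,*
$$\mathbb E\exp\Big\langle\sum_j\epsilon_jx_j,\,y\Big\rangle\le\exp(A^2\|y\|^2/2),\qquad A=\sqrt{40}.$$

**Splitting via balancing.** Suppose each example $i$ carries a vector $g_i$ with $\|g_i\|\le G$. Algorithm 1 divides a shard into two halves on which these vectors have nearly equal sums. Here $e_j$ is the $j$-th standard basis vector.

> **Algorithm 1: Split a shard**
> 1. Arrange the shard into pairs $(i_j,i_j')$, for $j=1,\dots,n/2$.
> 2. Set $x_j=\big((g_{i_j}-g_{i'_j})/(4G),\ e_j/2\big)$. Under Assumption 2, examples also carry Hessians $H_i$, and we append the block $(H_{i_j}-H_{i_j'})/(2L\sqrt d)$, viewed as a vector.
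> 3. Draw $\epsilon=\mathrm{Balance}(x_1,\dots,x_{n/2})$ with fresh randomness.
> 4. If $\epsilon_j=+1$, keep $i_j$ and send $i_j'$. Otherwise keep $i_j'$ and send $i_j$.

Each block has norm at most $1/2$, so Theorem 2 applies. For a function $h$ on the shard, put
$$\Delta(h)=\sum_j\epsilon_j\big(h(i_j)-h(i_j'))\big..$$
The kept and sent halves have sums $\frac12(\sum_ih(i)\pm\Delta(h))$. For a fixed real-valued $h$, Theorem 2 applied to the second block gives $\mathbb Ee^{\lambda\Delta(h)}\le e^{4A^2\lambda^2\|h\|_2^2}$. Hence
$$\Pr\big(|\Delta(h)|>4A\|h\|_2\sqrt t\big)\le2e^{-t}.\tag{2}$$
So the split balances the vectors $g_i$, and up to constants it treats every other function as well as a random split would.

## 5 SplitB: Partitioning with Stale Subgradients

Two obstacles separate Algorithm 1 from an optimal partition.

- **Challenge I.** The natural vectors to balance are subgradients at the unknown $\hat\theta$. Without smoothness, subgradients at other points need not approximate them.
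- **Challenge II.** Controlling each local objective uniformly by a covering argument costs $d/n$, whereas Theorem 1 suggests $\sqrt d/n$.

For the first challenge, we use the optimality conditions of the local problems. They provide subgradients $g_i\in\partial f_i(\theta_v)$, for $i\in S_v$, such that
$$\theta_v\ \text{ minimizes }\ \Big\langle\tfrac1n\sum_{i\in S_v}g_i,\,\theta\Big\rangle+r(\theta)\ \text{ over }\Theta.\tag{3}$$
For differentiable losses these are simply the gradients at $\theta_v$. They define affine lower bounds on the losses, and we show that balancing them halves the gap between $\hat F^*$ and the average local optimum.

For the second challenge, we linearize all shards at one common point near $\bar\theta$. The $M$ machines then share the cost of covering that point.

> **Algorithm 2: SplitB**
> 1. Label the machines by $\{0,1\}^J$. Start from any partition and solve the local problems.
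> 2. For epochs $k=1,\dots,K$, where $K=\lceil2\log_2N\rceil+1$:
>    - Attach to each example its subgradient $g_i$ from (3). Under Assumption 2, also attach $H_i=\nabla^2f_i(\theta_v)$.
>    - For $s=1,\dots,J$: each machine runs Algorithm 1 and trades its sent half, with attachments, with the machine whose label differs in bit $s$.
>    - Solve the local problems on the new shards. Let $\bar\theta_k$ be the average of the solutions.
> 3. Return the final partition and $\bar\theta=\bar\theta_K$.

No shard ever grows beyond $n$ examples, and no machine solves the global problem.

Define the gap after epoch $k$ by
$$\gamma_k=\hat F^*-\frac1M\sum_vF_{S_v}(\theta_v).$$
It is nonnegative because $\hat F$ is the average of the $F_{S_v}$. Fix $\delta\in(0,1/2)$ and set $\Lambda=\log(N/\delta)$. For a sufficiently large $C$, let
$$B=C\min\Big\{\Lambda^3GR\Big(\frac{\sqrt d}n+\frac dN\Big),\ \ \Lambda^6\frac{G^2}\mu\Big(\frac d{n^2}+\frac{d^2}{nN}\Big)\Big\}.$$
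Expressions containing $1/\mu$ are infinite when $\mu=0$.

**Theorem 3.** *Under Assumption 1, for every dataset, with probability at least $1-\delta$ all epochs satisfy*
$$\gamma_k+\tfrac12\big(\hat F(\bar\theta_k)-\hat F^*\big)\le\tfrac12\gamma_{k-1}+B.\tag{4}$$
*Consequently $\gamma_{K-1},\gamma_K\le3B$ and $\hat F(\bar\theta)-\hat F^*\le5B$.*

**Theorem 4.** *Under Assumption 1 with i.i.d. examples, with probability at least $1-2\delta$,*
$$F(\bar\theta)-F^*\le C\min\Big\{\Lambda^3GR\Big(\frac1{\sqrt N}+\frac dN+\frac{\sqrt d}n\Big),\ \ \Lambda^6\frac{G^2}\mu\Big(\frac1N+\frac d{n^2}+\frac{d^2}{nN}\Big)\Big\}.$$

**Theorem 5.** *Under Assumptions 1 and 2, suppose the ball of radius $b>0$ around $\hat\theta$ lies in $\Theta$. With probability at least $1-\delta$,*
$$\|\bar\theta-\hat\theta\|\le C'\Lambda^6/n^2,$$
*where $C'$ depends only on $d,G,L,\Gamma,\mu,b$.*

**Comparison with random partitions.** In the first bound of Theorem 4, the terms $N^{-1/2}+d/N$ are those of centralized ERM. The only additional term is $\sqrt d/n$, and Theorem 1 shows that no partition avoids it.

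In the smooth case, suppose the population minimizer is interior to $\Theta$. Then $\hat\theta$ lies within $\tilde O(N^{-1/2})$ of it with high probability, so Theorem 5 gives excess risk $\tilde O(1/N+1/n^4)$. Moreover, $\sqrt N(\bar\theta-\hat\theta)\to0$ in probability whenever $M=o(N^{3/4}/\log^3N)$. In that range, plain averaging inherits the limiting distribution of centralized ERM.

## 6 Conclusion

We determined the optimal dependence of one-shot averaging on the shard size for three standard classes of losses. In each class, the best partition doubles the exponent that limits a random one, and balancing stale subgradients finds such a partition. We did not optimize the logarithms or the dimension dependence in Theorem 5. We also do not know whether the term $d^2/(nN)$ is necessary when $M<d$.

## References

- N. Bansal, D. Dadush, S. Garg, S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. STOC, 2018.
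- D. Bertsekas. Stochastic optimization problems with nondifferentiable cost functionals. JOTA, 1973.
- D. Carmon, R. Livni, A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.
- A. F. Cooper et al. Coordinating distributed example orders for provably accelerated training. NeurIPS, 2023.
- T. Dick et al. Data driven resource allocation for distributed learning. AISTATS, 2017.
- E. Dobriban, Y. Sheng. Distributed linear regression by averaging. Annals of Statistics, 2021.
- R. Dwivedi, L. Mackey. Kernel thinning. COLT, 2021.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
- S. Hanneke, S. Moran, A. Shlimovich, A. Yehudayoff. Data selection for ERMs. COLT, 2025.
- C. Harshaw, F. Sävje, D. Spielman, P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. JASA, 2024.
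- N. Harvey, S. Samadi. Near-optimal herding. COLT, 2014.
- M. Jordan, J. Lee, Y. Yang. Communication-efficient distributed statistical inference. JASA, 2019.
- Y. Lu, W. Guo, C. De Sa. GraB: finding provably better data permutations than random reshuffling. NeurIPS, 2022.
- R. McDonald, M. Mohri, N. Silberman, D. Walker, G. Mann. Efficient large-scale distributed training of conditional maximum entropy models. NeurIPS, 2009.
- J. Rosenblatt, B. Nadler. On the optimality of averaging in distributed statistical learning. Information and Inference, 2016.
- O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- P. Tepavčević, D. Jakovetić, M. Savić. One-shot distributed learning via weighted averaging with server-side information. arXiv:2611.04700, 2026.
- T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.
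- Y. Zhang, J. Duchi, M. Wainwright. Communication-efficient algorithms for statistical optimization. JMLR, 2013.

## Appendix A: Theoretical Analysis

For a quantity $h$ attached to the examples, $h_S$ is its mean over $S$ and $\bar h$ is its mean over all examples. We write $\operatorname{avg}_v$ for the mean over machines. For $w\in\mathbb R^M$, let $\|w\|_{(p)}=(\operatorname{avg}_v|w_v|^p)^{1/p}$.

We also fix a net. If $\mu>0$, let $\theta_r$ minimize $r$ over $\Theta$. Adding the strong convexity inequalities for $F_{S_v}$ and $r$ gives $\mu\|\theta_v-\theta_r\|^2\le G\|\theta_v-\theta_r\|$. So all local solutions and their averages lie in a fixed convex set $\Theta_0\subseteq\Theta$ of diameter at most
$$\rho=\min\{R,\,2G/\mu\}.$$
If $\mu=0$, take $\Theta_0=\Theta$. Let $\mathcal N\subset\Theta_0$ be a $(\rho/N^2)$-net of $\Theta_0$ with $|\mathcal N|\le(3N^2)^d$. By the definition of $B$, we have $G\rho/N^2\le B$.

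### A.1 Proofs of Theorem 1 and Statement 1

**Theorem 1, cases 1 and 2.** Let $\Theta$ be the unit ball and $\eta=1/(4n)$. Draw $z=j$ with probability $2\eta$ for each $j\in[d]$, and $z=0$ otherwise. Writing $\theta[j]$ for a coordinate, set
$$f(\theta;0)=-\eta\langle\mathbf 1,\theta\rangle,\qquad f(\theta;j)=(\theta[j])_+-\eta\langle\mathbf 1,\theta\rangle.$$
Then $F^*\le F(0)=0$ and $F(\theta)\ge\eta\langle\mathbf1,\theta\rangle$.

Let $U_v\subseteq[d]$ be the set of values absent from shard $v$. The expected number of nonzero examples is $Md/2$. Hence every partition rule has $\mathbb E\operatorname{avg}_v|U_v|\ge d/2$.

Every shard satisfies $F_{S_v}(\theta_v)\ge-\eta\langle\mathbf1,\theta_v\rangle$.

- If $\mu=0$, comparing $\theta_v$ with $\mathbf1_{U_v}/\sqrt d$ gives $\langle\mathbf1,\theta_v\rangle\ge|U_v|/\sqrt d$. So $\mathbb EF(\bar\theta)\ge\eta\sqrt d/2$.
- If $\mu\ge\eta\sqrt d$, comparing $\theta_v$ with $(\eta/\mu)\mathbf1_{U_v}$ gives $\langle\mathbf1,\theta_v\rangle\ge\eta|U_v|/(2\mu)$. So $\mathbb EF(\bar\theta)\ge\eta^2d/(4\mu)$.

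**Theorem 1, case 3.** Let $\Theta=[0,2]$ and $f(\theta;z)=z\theta^2/2-\theta$, where $z$ is Bernoulli with mean $p=\frac12+\frac1{2n}$. With $\phi(x)=1/(1+x)$, we have $\theta_v=\phi(z_{S_v})$, and $F$ is minimized at $\theta^*=\phi(p)$.

Since $\phi''\ge1/4$ on $[0,1]$ and $\mathbb E\bar z=p$, Taylor's theorem gives
$$\mathbb E\bar\theta-\theta^*\ge\tfrac18\,\mathbb E\operatorname{avg}_v(z_{S_v}-p)^2.\tag{5}$$
Every shard mean is a multiple of $1/n$, so it differs from $p$ by at least $1/(2n)$. The right side of (5) is therefore at least $1/(32n^2)$. The claim follows from $F(\theta)-F^*\ge(\theta-\theta^*)^2/2$ and Jensen's inequality. ∎

**Statement 1.** For a random partition, the right side of (5) equals $p(1-p)/(8n)$. This proves the smooth case.

For the other cases, take $\Theta=[0,1]$ and $z$ uniform on $\{\pm1\}$. By symmetry and the Paley–Zygmund inequality, the event $z_{S_v}<-1/(2\sqrt n)$ has probability at least $3/32$.

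- For $\mu=0$, take $f=(z+1/(2\sqrt n))\theta$. On the event, $\theta_v=1$, while $F(\theta)-F^*=\theta/(2\sqrt n)$.
- For $\mu\ge n^{-1/2}$, take $f=z\theta$. On the event, $\theta_v\ge1/(2\mu\sqrt n)$, while $F(\theta)-F^*=\mu\theta^2/2$.

Taking expectations, with Jensen's inequality in the second case, gives both bounds. ∎

### A.2 Proof of Theorem 3

Fix epoch $k$ and condition on its start. If example $i$ is then on machine $v$, whose solution is $\theta_v^{\rm old}$, define
$$\ell_i(\theta)=f_i(\theta_v^{\rm old})+\langle g_i,\theta-\theta_v^{\rm old}\rangle,\qquad D_i=f_i-\ell_i.$$
Each $D_i$ is convex and nonnegative, with subgradients of norm at most $2G$.

Let $V_k=\hat F^*-\gamma_k$. By (3), on each old shard the mean of $\ell_i+r$ is at least that shard's optimal value throughout $\Theta$. Averaging over the old shards gives
$$\bar\ell(\theta)+r(\theta)\ge V_{k-1}\qquad\text{for all }\theta\in\Theta.\tag{6}$$

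For each $\theta\in\mathcal N$, fix $q_i(\theta)\in\partial D_i(\theta)$, and work on the event of Lemma 2. Let $S_v$ and $\theta_v$ be the new shards and solutions, and put $u_v=\theta_v-\bar\theta_k$. Since $\sum_vu_v=0$,
$$\operatorname{avg}_v\ell_{S_v}(\theta_v)=\bar\ell(\bar\theta_k)+\operatorname{avg}_v\langle g_{S_v}-\bar g,u_v\rangle,$$
$$\operatorname{avg}_vr(\theta_v)=r(\bar\theta_k)+\tfrac\mu2\operatorname{avg}_v\|u_v\|^2.$$
Add these identities to the inequality of Lemma 3. With $\sigma_v=\|g_{S_v}-\bar g\|+3Gw_v$, we obtain
$$V_k\ge\bar\ell(\bar\theta_k)+r(\bar\theta_k)+\tfrac12\bar D(\bar\theta_k)-E,$$
where
$$E=\operatorname{avg}_v\Big[\sigma_v\|u_v\|-\tfrac\mu2\|u_v\|^2\Big]+\frac{C\Lambda^3G\rho}{N^2}.$$

The average in $E$ is at most both $R\|\sigma\|_{(1)}$ and $\|\sigma\|_{(2)}^2/(2\mu)$. By Lemma 2,
$$\|\sigma\|_{(p)}\le CG\Lambda^3\big(\sqrt d+dM^{-1/p}\big)/n\qquad(p=1,2).$$
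Hence $E\le B$.

Now use $\hat F=\bar\ell+r+\bar D$ together with (6):
$$V_k\ge\tfrac12\big(\bar\ell+r\big)(\bar\theta_k)+\tfrac12\hat F(\bar\theta_k)-B\ge\tfrac12V_{k-1}+\tfrac12\hat F(\bar\theta_k)-B.$$
This is (4). A union bound over the $K$ epochs gives the stated probability.

Finally, Lipschitz continuity of the losses and convexity of $r$ give $\hat F^*\le\hat F(\bar\theta_0)\le V_0+G\rho$. So (4) implies $\gamma_k\le2^{-k}G\rho+2B$, which is at most $3B$ for $k\ge K-1$. Applying (4) once more gives $\hat F(\bar\theta_K)-\hat F^*\le\gamma_{K-1}+2B\le5B$. ∎

### A.3 Proof of Theorem 4

This step follows Carmon et al. (2024). Let $\theta^*$ minimize $F$. Expectation and subdifferentiation commute (Bertsekas, 1973), so there is a measurable choice $g^*(z)\in\partial f(\theta^*;z)$ for which
$$Q(\theta):=\langle\mathbb Eg^*,\theta-\theta^*\rangle+r(\theta)-r(\theta^*)\ge\tfrac\mu2\|\theta-\theta^*\|^2\quad\text{on }\Theta.$$
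Put
$$X(\theta;z)=f(\theta;z)-f(\theta^*;z)-\langle g^*(z),\theta-\theta^*\rangle\in\big[0,\ 2G\|\theta-\theta^*\|\big].$$
Then
$$F(\theta)-F^*=\mathbb EX+Q,\qquad\hat F(\theta)-\hat F(\theta^*)=\bar X+Q+\langle\overline{g^*}-\mathbb Eg^*,\theta-\theta^*\rangle.$$

For fixed $\theta$, the multiplicative Chernoff bound shows that
$$\mathbb EX\le2\bar X+16G\|\theta-\theta^*\|\,t/N$$
with probability at least $1-e^{-t}$. Take $t=Cd\Lambda$ and a union bound over $\mathcal N$. Since $X$ is $2G$-Lipschitz in $\theta$, the inequality extends to all of $\Theta_0$ at an additive cost of $CB$. McDiarmid's inequality also gives $\|\overline{g^*}-\mathbb Eg^*\|\le CG\sqrt{\Lambda/N}$.

Let $\tau=CG(\sqrt{\Lambda/N}+d\Lambda/N)$. With probability at least $1-\delta$, every $\theta\in\Theta_0$ therefore satisfies
$$F(\theta)-F^*\le2\big(\hat F(\theta)-\hat F^*\big)+\tau\|\theta-\theta^*\|-Q(\theta)+CB.$$
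The two middle terms sum to at most $\min\{\tau R,\ \tau^2/(2\mu)\}$. Set $\theta=\bar\theta$ and apply Theorem 3. ∎

### A.4 Proof of Theorem 5

Work on the event of Theorem 3. Put $\varepsilon^2=6B/\mu=O(\Lambda^6/n^2)$ and $y_v=\theta_v-\hat\theta$. Strong convexity gives
$$\tfrac\mu2\operatorname{avg}_v\|y_v\|^2\le\operatorname{avg}_v\big[F_{S_v}(\hat\theta)-F_{S_v}(\theta_v)\big]=\gamma_K.$$
So $\operatorname{avg}_v\|y_v\|^2\le\varepsilon^2$. The same bound holds for the solutions after epoch $K-1$.

Let $W_v=\nabla^2F_{S_v}(\hat\theta)$ and $W=\operatorname{avg}_vW_v\succeq\mu I$. In the last epoch, each stale Hessian $H_i$ differs from $\nabla^2f_i(\hat\theta)$ by at most $\Gamma$ times the distance from $\hat\theta$ to the corresponding old solution. Lemma 2(a) and Jensen's inequality thus give
$$\big(\operatorname{avg}_v\|W_v-W\|^2\big)^{1/2}\le CL(d\Lambda)^{3/2}/n+2\Gamma\varepsilon.$$

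If $\|y_v\|<b$, then $\theta_v$ is interior and $\nabla F_{S_v}(\theta_v)=0$. At most a fraction $\varepsilon^2/b^2$ of the machines violate this condition. For those machines $\|\nabla F_{S_v}(\theta_v)\|\le4G$, because $\nabla\hat F(\hat\theta)=0$ implies $\mu\|\hat\theta\|\le G$, and $\mu\|y_v\|\le2G$.

Taylor's theorem gives
$$\big\|\nabla F_{S_v}(\theta_v)-\nabla F_{S_v}(\hat\theta)-W_vy_v\big\|\le\tfrac\Gamma2\|y_v\|^2.$$
Average over $v$, and use $\operatorname{avg}_v\nabla F_{S_v}(\hat\theta)=0$ and the Cauchy–Schwarz inequality:
$$\mu\|\bar\theta-\hat\theta\|\le\|W\operatorname{avg}_vy_v\|\le\frac{4G\varepsilon^2}{b^2}+\Big(\frac{CL(d\Lambda)^{3/2}}n+2\Gamma\varepsilon\Big)\varepsilon+\frac{\Gamma\varepsilon^2}2.$$
The right side is $O(\Lambda^6/n^2)$. ∎

### A.5 Technical Lemmas

The first lemma is the source of the factor $\sqrt d$. It shows that a single split preserves all hinge functions up to a relative error and a small additive error.

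**Lemma 1.** *Fix vectors $q_1,\dots,q_n\in\mathbb R^d$ of norm at most $1$ and a number $\kappa\in(0,1]$. Let $h_u(i)=\langle q_i,u\rangle_+$ and*
$$T=\sup_{\|u\|\le1}\big(|\Delta(h_u)|-\kappa\|h_u\|_1\big).$$
*There is an absolute constant $C_0$ such that, for all $t\ge0$,*
$$\Pr\Big(T>\frac{C_0}\kappa\big(\sqrt d\log(6n)+t\big)\Big)\le e^{-t}.$$

*Proof.* Let $\tau_m=2^{-m}$ for $0\le m\le m_*=\lceil\log_2n\rceil$. The set $\{(\langle q_i,u\rangle)_i:\|u\|\le1\}$ has a $\tau_m$-cover in $\ell_\infty$ whose size has logarithm at most
$$Z_m=\min\{4^m,d\}\log(6n).$$
The bound with $d$ is the usual volume estimate.

The bound with $4^m$ is the perceptron argument of Zhang (2002). Start from $u'=0$. While some $i$ has $|\langle q_i,u-u'\rangle|>\tau_m$, add $\pm\tau_mq_i$ to $u'$, with the sign of that inner product. Each update lowers $\|u-u'\|^2$ by at least $\tau_m^2$. There are therefore at most $4^m$ updates and at most $(2n+1)^{4^m}$ outcomes. For $m=0$ we use the cover $\{0\}$.

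Given $u$, let $y^m$ be its approximation at level $m$, and set $p^m=(y^m-\tau_m)_+$ coordinatewise. Then $p^0=0$, and
$$0\le p^m\le h_u,\qquad h_u-p^m\le2\tau_m.$$
The increment $c^m=p^m-p^{m-1}$ has at most $e^{2Z_m}$ possible values, and $|c^m(i)|\le\min\{4\tau_m,h_u(i)\}$. Splitting the geometric sum at $\tau_m=x/4$ shows that $\sum_m\min\{4\tau_m,x\}^2/\tau_m\le16x$ for all $x\ge0$. Hence
$$\sum_m\|c^m\|_2^2/\tau_m\le16\|h_u\|_1.\tag{7}$$

By (2) and a union bound, with probability at least $1-e^{-t}$, every possible increment at every level $m\ge1$ satisfies
$$|\Delta(c^m)|\le4A\|c^m\|_2\sqrt{2Z_m+t+m+1}\le\frac{\kappa\|c^m\|_2^2}{16\tau_m}+\frac{64A^2\tau_m}\kappa(2Z_m+t+m+1).$$
Sum over $m$, using (7) and $\sum_m2^{-m}\min\{4^m,d\}\le4\sqrt d$. The remainder satisfies $|\Delta(h_u-p^{m_*})|\le2n\tau_{m_*}\le2$. This proves the claim. ∎

**Lemma 2.** *Condition on the start of an epoch. For each $\theta\in\mathcal N$, fix vectors $q_i(\theta)$ of norm at most $2G$. With probability at least $1-\delta/K$, the shards at the end of the epoch have both of the following properties.*

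*(a) For every $v$, $\ \|g_{S_v}-\bar g\|\le CG\sqrt d\,\Lambda^{3/2}/n$. If Hessians are attached, then also $\|H_{S_v}-\bar H\|\le CL(d\Lambda)^{3/2}/n$.*

*(b) For every $\theta\in\mathcal N$ there is a nonnegative $w\in\mathbb R^M$ with*
$$\|w\|_{(p)}\le C\Lambda^3\big(\sqrt d+dM^{-1/p}\big)/n\qquad(p=1,2)$$
*such that, for all $u\in\mathbb R^d$ and all $v$, the function $h(i)=\langle q_i(\theta),u\rangle_+$ satisfies*
$$\tfrac34\bar h-2Gw_v\|u\|\le h_{S_v}\le\tfrac54\bar h+2Gw_v\|u\|.$$

*Proof.* Let $P_s$ be the doubly stochastic matrix that averages each machine $v$ with its partner $v'$ at step $s$. The product $P_J\cdots P_1$ averages over all machines. For any $h$, let $x^s_v$ be its mean on machine $v$ after step $s$. Then
$$x^s_v=(P_sx^{s-1})_v+\frac{\Delta_{s,v}(h)-\Delta_{s,v'}(h)}{2n}.\tag{8}$$

*(a)* By Theorem 2 and a union bound, with probability at least $1-\delta/(2K)$, every coordinate of the gradient and Hessian blocks of every signed sum in the epoch is at most $C\sqrt\Lambda$ in absolute value. So $\|\Delta_{s,v}(g)\|\le CG\sqrt{d\Lambda}$ and $\|\Delta_{s,v}(H)\|_F\le CLd^{3/2}\sqrt\Lambda$. Unrolling (8) over $J\le C\Lambda$ steps proves (a).

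*(b)* Fix $\theta\in\mathcal N$ and set $\kappa=1/(5J)$. Let $T_{s,v}\ge0$ be the variable of Lemma 1 for the vectors $q_i(\theta)/(2G)$ held by machine $v$ just before step $s$. Define
$$t_{s,v}=\Big(\kappa T_{s,v}/C_0-\sqrt d\log(6n)-\log(MJ)\Big)_+.$$
Conditionally on the earlier steps and on the other machines' signs at step $s$, Lemma 1 gives $\Pr(t_{s,v}>t)\le e^{-t}/(MJ)$. The conditional expectation of $e^{t_{s,v}/2}$ is therefore at most $1+1/(MJ)$. Multiplying these bounds gives
$$\mathbb E\exp\Big(\tfrac12\sum_{s,v}t_{s,v}\Big)\le e.$$
By Markov's inequality and a union bound over $\mathcal N$, with probability at least $1-\delta/(2K)$,
$$\sum_{s,v}t_{s,v}\le Cd\Lambda\qquad\text{for all }\theta\in\mathcal N.\tag{9}$$

Now let $h(i)=\langle q_i(\theta),u\rangle_+$. By homogeneity,
$$|\Delta_{s,v}(h)|\le\kappa nx_v^{s-1}+2G\|u\|T_{s,v}.$$
So (8) gives, entrywise,
$$(1-\kappa)P_sx^{s-1}-\tfrac{2G\|u\|}nP_sT_s\ \le\ x^s\ \le\ (1+\kappa)P_sx^{s-1}+\tfrac{2G\|u\|}nP_sT_s.$$
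Since $(1-\kappa)^J\ge3/4$ and $(1+\kappa)^J\le5/4$, the required inequalities hold with
$$w=\frac5{4n}\sum_{s=1}^JP_J\cdots P_sT_s.$$
Doubly stochastic matrices do not increase $\|\cdot\|_{(p)}$, and $T_{s,v}\le CJ(\sqrt d\Lambda+t_{s,v})$. Hence
$$\|w\|_{(p)}\le\frac{CJ}n\Big(J\sqrt d\Lambda+M^{-1/p}\sum_{s,v}t_{s,v}\Big).$$
Inserting (9) completes the proof. ∎

The last lemma is an approximate Jensen inequality in which each point is evaluated only on its own shard.

**Lemma 3.** *Let each $D_i$ be nonnegative and convex, with subgradients of norm at most $2G$ on $\Theta$. Suppose Lemma 2(b) holds for vectors $q_i(\theta)\in\partial D_i(\theta)$. Then for any points $\theta_v\in\Theta_0$ with average $\bar\theta$, one of the vectors $w$ of Lemma 2(b) satisfies*
$$\operatorname{avg}_vD_{S_v}(\theta_v)\ge\tfrac12\bar D(\bar\theta)-3G\operatorname{avg}_vw_v\|\theta_v-\bar\theta\|-\frac{C\Lambda^3G\rho}{N^2}.$$

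*Proof.* Let $\theta\in\mathcal N$ be nearest to $\bar\theta$, and take the corresponding $w$ and $q_i=q_i(\theta)$. For all $a\ge0$ and $x\in\mathbb R$,
$$(a+x)_+\ge\tfrac12a+x_+-\tfrac12(-x)_+.$$
Put $u=\theta_v-\theta$. Nonnegativity and convexity give
$$D_i(\theta_v)\ge\big(D_i(\theta)+\langle q_i,u\rangle\big)_+\ge\tfrac12D_i(\theta)+\langle q_i,u\rangle_+-\tfrac12\langle q_i,-u\rangle_+.$$

Let $X_\pm\ge0$ be the mean of $\langle q_i,\pm u\rangle_+$ over all examples, so that $X_+-X_-=\langle\bar q,u\rangle$. Average the last display over $S_v$ and apply Lemma 2(b) to $u$ and to $-u$:
$$\begin{aligned}D_{S_v}(\theta_v)&\ge\tfrac12D_{S_v}(\theta)+\tfrac34X_+-\tfrac58X_--3Gw_v\|u\|\\&\ge\tfrac12D_{S_v}(\theta)+\tfrac34\langle\bar q,\theta_v-\theta\rangle-3Gw_v\|\theta_v-\theta\|.\end{aligned}$$
Averaging over the machines gives
$$\operatorname{avg}_vD_{S_v}(\theta_v)\ge\tfrac12\bar D(\theta)+\tfrac34\langle\bar q,\bar\theta-\theta\rangle-3G\operatorname{avg}_vw_v\|\theta_v-\theta\|.$$
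Finally, $\|\bar\theta-\theta\|\le\rho/N^2$, $\|\bar q\|\le2G$, and $\|w\|_{(1)}\le C\Lambda^3$. Replacing $\theta$ by $\bar\theta$ therefore costs at most $C\Lambda^3G\rho/N^2$. ∎
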